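# Robust Nonlinear Wavelet Transforms That Are Almost Orthogonal

Claude

*Autonomous unpublished manuscript*

## Abstract

The median pyramid of Donoho and Yu resists impulsive noise, but it is redundant and does not preserve Euclidean distance. We show that robustness requires neither sacrifice. For any polynomial degree, any $\varepsilon>0$ and any $0<\gamma<1$, we construct a local nonlinear wavelet transform that maps $\mathbb R^n$ bijectively onto itself for every $n=2^J$. It preserves all distances to within a factor $1\pm\varepsilon$, and its detail coefficients on a block of $m$ samples withstand $m^{\gamma-o(1)}$ arbitrary outliers.

For $\gamma<1/2$ and i.i.d. symmetric noise of known scale, with no moment assumption, soft thresholding obeys an oracle inequality of Donoho–Johnstone type. The inequality holds with probability tending to one, up to an approximation term at polylogarithmic block length.

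We also prove a converse. No symmetric, translation-equivariant location statistic with positive breakdown point has Haar-type block differences that are Lipschitz in $\ell^2$ uniformly in $n$.

## 1. Introduction

Suppose that we observe

$$y_i=f_i+z_i,\qquad i=0,\dots,n-1,\qquad n=2^J. \tag{1}$$

For Gaussian white noise $z$, thresholding in an orthonormal wavelet basis comes within a factor of about $2\log n$ of an oracle that knows which coefficients to keep [8]. Orthogonality is used twice. It gives all coefficients the same noise level, and it converts errors in the coefficients into equal errors in the signal.

For Cauchy noise, one large sample can corrupt a coefficient at every scale. Donoho and Yu [9, 10] therefore replaced block averages by block medians. Their pyramid recovers Gaussian-type tail bounds, and so the first use of orthogonality. It loses the second: moving one sample by $1$ can move a normalized block median by $\sqrt m$, where $m$ is the block length. It also has about $3n/2$ coefficients.

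Other work addresses parts of the problem. Smoother-cleaner wavelets [4] remove outliers recursively and store them separately. Nonlinear lifting [12] gives nonredundant transforms. The stability theory in [11] includes the quadratic median pyramid, but bounds the reconstruction error by a sum of errors over the scales. Median filtering or binning followed by a linear transform gives optimal or nearly optimal rates under heavy tails [2, 3], through a preprocessing step that is not invertible. We know of no earlier robust transform with a two-sided Parseval inequality independent of $n$.

This paper constructs one, and identifies what must be given up.

- **The transform (Theorem 1).** It is nonredundant, local, scale-equivariant and arbitrarily close to an isometry. Its details annihilate polynomials of any prescribed degree and resist $m^{\gamma-o(1)}$ outliers among $m$ samples, for any prescribed $\gamma<1$. Its rules depend neither on $n$ nor on the noise.
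- **De-noising (Theorem 2).** For $\gamma<1/2$ and i.i.d. symmetric noise of known scale, transforming, thresholding and inverting satisfies an oracle inequality in probability, for every signal. The finest scales, up to polylogarithmic block length, are discarded.
- **Limits (Theorems 3 and 4).** A recursive block pyramid that repeats one robust rule is unstable. So is a pyramid of Haar-type differences of symmetric block statistics that resist a fixed fraction of outliers. Both results assume translation equivariance. The second covers medians, trimmed means, Huber's estimators and the Hodges–Lehmann estimator at once.

The construction uses Alpert's wavelets [1], Huber's clipped residuals [13], the update step of lifting [17], and recursive outlier counting as in the remedian [16]. The constants are not optimized, and we make no claim about small samples.

## 2. Winsorized Polynomial Fitting

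Fix a degree $D\ge0$. A *block* is a dyadic interval of sample points. Write $\mathcal P(I)$ for the polynomials of degree at most $D$ restricted to a block $I$, and $\|\cdot\|$ for the Euclidean norm. In Sections 2–5, $C$ denotes constants depending only on $D$.

There is $A=A(D)\ge1$ such that

$$\max_{i\in I}\pi(i)^2\le A\|\pi\|^2/|I|,\qquad \pi\in\mathcal P(I). \tag{2}$$

This is trivial for blocks of bounded length. On long blocks, Markov's inequality for $\pi'$ shows that $|\pi|$ is at least half its maximum on a fixed fraction of the block.

Divide $I$ into $b$ equal blocks $G$, called *cells*. For $x\in\mathbb R^I$, let $x_G$ be its restriction to $G$ and put $\|x\|_*=\max_G\|x_G\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal P(I)$. From (2) and $\|\Pi v\|^2=\langle v,\Pi v\rangle$ we get

$$\|\Pi v\|_*\le\sqrt A\,\|v\|_*,\qquad \|\Pi v\|\le\sqrt{Aj/b}\,\|v\|\ \text{ if $v$ is supported on $j$ cells}. \tag{3}$$

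Fix an integer $k\ge1$ with $144Ak\le b$. For $r\in\mathbb R^I$, order the cell norms as $r_1^*\ge\dots\ge r_b^*$. Define the clipping level and the outlying part of $r$ by

$$\tau(r)=\frac{r^*_{k+1}+\dots+r^*_{2k}}{k},\qquad \mathcal O(r)_G=\Big(1-\frac{\tau(r)}{\|r_G\|}\Big)_+r_G,$$

with $\mathcal O(r)_G=0$ when $r_G=0$.

**Algorithm Fit$(x)$.**

1. *Initialization.* Set $d=x-\Pi x$ and $u=0$.
2. *Iteration.* Repeat $u\leftarrow-\Pi\mathcal O(d-u)$.
3. *Output.* The limit is the update $U(x)$. The fit is $F(x)=\Pi x+U(x)$.

Thus $F(x)$ is the polynomial whose clipped residuals are orthogonal to $\mathcal P(I)$. The iteration is a form of iterative soft thresholding (compare [14]).

**Lemma 1.** *Put $L=12\sqrt{Ak/b}$ and $M=32Ak/\sqrt b$, so that $L\le M$. The iteration is a contraction with ratio at most $1/2$, and:*

1. *$U(x+\pi)=U(x)$ for $\pi\in\mathcal P(I)$, and $U(cx)=cU(x)$ for all real $c$;*
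2. *$\|U(x)-U(x')\|\le\min\{L\|x-x'\|,\ M\|x-x'\|_*\}$;*
3. *$F(x)=0$ if $x$ is supported on at most $k$ cells.*

*Proof.* Sorting does not increase $\ell^2$ or $\ell^\infty$ distances, so

$$|\tau(r)-\tau(r')|\le\min\{\|r-r'\|/\sqrt k,\ \|r-r'\|_*\}.$$

Since $\tau(r)\ge r^*_{2k}$, the vector $v=\mathcal O(r)-\mathcal O(r')$ is supported on at most $4k$ cells. On each of them,

$$\|v_G\|\le\|r_G-r'_G\|+|\tau(r)-\tau(r')|.$$

Hence $\|v\|\le\min\{3\|r-r'\|,\,4\sqrt k\|r-r'\|_*\}$. By (3),

$$\|\Pi v\|\le\min\Big\{\tfrac L2\|r-r'\|,\ 8k\sqrt{A/b}\,\|r-r'\|_*\Big\}. \tag{4}$$

As $L\le1$, this proves the contraction property. Part 1 follows from uniqueness of the fixed point.

For two fixed points $u,u'$, changing first $d$ and then $u$ gives

$$\|u-u'\|\le\|\Pi\mathcal O(d-u)-\Pi\mathcal O(d'-u)\|+\tfrac12\|u-u'\|.$$

Part 2 follows from (4), since $\|d-d'\|\le\|x-x'\|$ and $\|d-d'\|_*\le2\sqrt A\|x-x'\|_*$.

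In part 3 we have $\tau(x)=0$ and $\mathcal O(x)=x$, so the fixed point is $u=-\Pi x$. ∎

## 3. The Winsorized Wavelet Transform

For each block $I$ with halves $I^-$ and $I^+$, choose an orthonormal basis of

$$\big(\mathcal P(I^-)\oplus\mathcal P(I^+)\big)\ominus\mathcal P(I).$$

These are the *wavelets of $I$*, and there are at most $D+1$ of them. Together with an orthonormal basis of the global polynomials, the wavelets form the discrete Alpert basis of $\mathbb R^n$.

We group the scales into stages of increasing length. Fix $0<\gamma<1$ and a large integer $\ell$, and put

$$b_t=2^{\ell+t},\qquad k_t=\lfloor b_t^\gamma\rfloor,\qquad m_t=\prod_{s=1}^tb_s,\qquad K_t=\prod_{s=1}^t(k_s+1),$$

with $m_0=K_0=1$. Then $K_t\ge m_t^\gamma$, and $144Ak_t\le b_t$ for all $t$ once $\ell$ is large.

The wavelets of $I$ belong to *stage* $t$ if $m_{t-1}<|I|\le m_t$. Let $t_*$ be the largest $t$ with $m_t\le n$. Assign the global polynomials to stage $t_*+1$.

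Let $V_t$ be the space of signals that are polynomial on every block of length $m_t$, with orthogonal projection $\Pi_t$. Stage $t\le t_*$ spans $V_{t-1}\ominus V_t$, and stage $t_*+1$ spans $V_{t_*}$. Let $U_t$ apply the update of Section 2 on each block of length $m_t$, with $b=b_t$ and $k=k_t$. Denote its constants in Lemma 1 by $L_t$ and $M_t$.

**Algorithm Forward: $\theta=Ty$.**

1. *Initialization.* Set $y^{(0)}=y$.
2. *Details and update.* For $t=1,\dots,t_*$, set
$$d_t=y^{(t-1)}-\Pi_ty^{(t-1)},\qquad y^{(t)}=\Pi_ty^{(t-1)}+U_t(d_t).$$
3. *Output.* Set $d_{t_*+1}=y^{(t_*)}$. Record the coordinates of each $d_t$ in the basis vectors of stage $t$.

**Algorithm Inverse: $y=T^{-1}\theta$.**

1. *Initialization.* Form the $d_t$ from their coordinates and set $y^{(t_*)}=d_{t_*+1}$.
2. *Reconstruction.* For $t=t_*,\dots,1$, set $y^{(t-1)}=y^{(t)}+d_t-U_t(d_t)$.

On each block of length $m_t$, $y^{(t)}$ is the fit $F$ of $y^{(t-1)}$. Since $U_t(d_t)\in V_t$ and $d_t\perp V_t$, the two algorithms undo each other for arbitrary inputs. So $T$ is a bijection of $\mathbb R^n$, with

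$$T^{-1}\theta=\sum_{t\le t_*+1}d_t-\sum_{t\le t_*}U_t(d_t). \tag{5}$$

## 4. Properties

Write $\theta_I(y)$ for the vector of coefficients attached to the wavelets of $I$. A random variable $w$ is *$\sigma$-sub-Gaussian* if $Ee^{sw}\le e^{\sigma^2s^2/2}$ for all real $s$.

Call the noise $z$ *$(\sigma,p)$-regular* if there are $\sigma$-sub-Gaussian variables $w_i$ such that the pairs $(z_i,w_i)$ are independent, each pair has the law of its negative, and $P(z_i\ne w_i)\le p$. Two examples matter here.

- Any i.i.d. symmetric noise is $(\sigma,p)$-regular when $P(|z_i|>\sigma)\le p$. Take $w_i=z_i1_{\{|z_i|\le\sigma\}}$. This includes Cauchy noise.
- So is $N(0,\sigma^2)$ noise in which each sample is independently replaced, with probability at most $p$, by an arbitrary symmetric variable.

**Theorem 1.** *Let $0<\delta\le1/2$. If $\ell$ is sufficiently large in terms of $D,\gamma,\delta$, the following hold for every $n=2^J$.*

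**P1. Near-orthogonality.** *For all $y,y'$,*
$$(1-\delta)\|Ty-Ty'\|\le\|y-y'\|\le(1+\delta)\|Ty-Ty'\|.$$

**P2. Localization and invariance.** *The vector $\theta_I(y)$ depends only on $y|_I$, and is unchanged when a member of $\mathcal P(I)$ is added to $y|_I$. Also $T(cy)=cTy$ for all real $c$.*

**P3. Decay despite outliers.** *If $I$ belongs to stage $t$, $\pi\in\mathcal P(I)$, and $\Omega\subset I$ has fewer than $K_{t-1}$ points, then*
$$\|\theta_I(y)\|\le(1-\delta)^{-1}\|(y-\pi)1_{I\setminus\Omega}\|.$$
*Here $K_{t-1}\ge|I|^{\gamma-o(1)}$ as $|I|\to\infty$.*

**P4. Heavy-tailed noise.** *Suppose $\gamma<1/2$. There is $p_0=p_0(\gamma,\ell)>0$ with the following property. If $z$ is $(\sigma,p_0)$-regular, then the stage-$(t+1)$ coefficients of $Tz$ all coincide with $(1+\delta)\sigma$-sub-Gaussian variables, outside an event of probability at most $(n/m_t)e^{-K_t}$.*

*Proof of P1.* The first sum in (5) is a linear isometry of $\theta$. By Lemma 1 and Cauchy–Schwarz, the second changes by at most

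$$\sum_tL_t\|d_t-d'_t\|\le\Big(\sum_tL_t^2\Big)^{1/2}\|\theta-\theta'\|.$$

The sum $\sum_tL_t^2=144A\sum_tk_t/b_t$ tends to zero as $\ell\to\infty$.

*Proof of P2.* For $I$ in stage $t$, the entries of $\theta_I$ are the inner products of $y^{(t-1)}$ with the wavelets of $I$. All earlier fits that affect them act inside $I$. These fits commute with scaling and with adding polynomials.

*Proof of P3.* If a block of length $m_s$ contains fewer than $K_s$ nonzero samples, then $y^{(s)}$ vanishes on it. This is clear for $s=0$. For $s\ge1$, at most $k_s$ cells contain $K_{s-1}$ or more nonzero samples, so the claim follows by induction from Lemma 1(3).

By P2 we may take $\pi=0$. Let $y'$ be zero on $I\setminus\Omega$ and equal to $y$ elsewhere. The claim gives $\theta_I(y')=0$, and P1 gives the inequality.

Finally, $|I|>m_{t-1}\ge2^{t(t-1)/2}$, so $b_t=|I|^{o(1)}$. Also $K_{t-1}\ge(|I|/b_t)^\gamma$.

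*Proof of P4.* Call a random vector $\sigma$-sub-Gaussian if its inner product with every unit vector is. On each block $I$ of length $m_t$ we construct a $\sigma_t$-sub-Gaussian vector $w^{(t)}\in\mathcal P(I)$ that differs from $z^{(t)}|_I$ with probability at most $p_t$. It will be an odd function of the pairs $(z_i,w_i)$ with $i\in I$. In particular, different blocks are independent. Start from $w^{(0)}=w$ and $\sigma_0=\sigma$.

For the inductive step, let $x$ and $v$ be the restrictions of $z^{(t-1)}$ and $w^{(t-1)}$ to $I$. If they differ on at most $k_t$ cells, put $w^{(t)}=F(x)$. Otherwise put $w^{(t)}=\Pi v$. By independence of the cells we may take

$$p_t=(b_tp_{t-1})^{k_t+1}.$$

Define $p_0$ by $\log(1/p_0)=1+\sum_{s\ge1}(\log b_s)/K_{s-1}$, a convergent series. Taking logarithms in the recursion and dividing by $K_t$ gives $p_t\le e^{-K_t}$.

In the first case Lemma 1(3) gives $U(x-v)=-\Pi(x-v)$, so

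$$F(x)-\Pi v=U(x)-U(x-v).$$

In both cases, therefore, $w^{(t)}=\Pi v+e$, where $e$ has a symmetric law and $\|e\|\le M_t\|v\|_*$.

By independence, $\Pi v$ is $\sigma_{t-1}$-sub-Gaussian. A union bound over the polynomial coordinates in the cells gives

$$P(\|v\|_*>s)\le2b_t(D+1)\exp\Big(-\frac{s^2}{2(D+1)\sigma_{t-1}^2}\Big).$$

Since $e$ is symmetric, it is therefore sub-Gaussian with parameter $CM_t\sigma_{t-1}\sqrt{\log b_t}$. Sub-Gaussian parameters are subadditive by Hölder's inequality, so we may take

$$\sigma_t=\sigma_{t-1}\big(1+CM_t\sqrt{\log b_t}\big).$$

For $\gamma<1/2$, the sum $\sum_tM_t\sqrt{\log b_t}$ tends to zero as $\ell\to\infty$. Hence $\sigma_t\le(1+\delta)\sigma$ for all $t$. The stage-$(t+1)$ coefficients are inner products of $z^{(t)}$ with unit vectors, and a union bound over the $n/m_t$ blocks completes the proof. ∎

## 5. De-Noising via Thresholding

Choose a threshold $\lambda_t\in[0,\infty]$ for each stage, and write $\lambda_a$ for the threshold of coordinate $a$. Let $\eta$ be soft thresholding, $\eta(x)_a=\operatorname{sgn}(x_a)(|x_a|-\lambda_a)_+$. The estimate is

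$$\hat f=T^{-1}\eta(Ty).$$

P4 describes pure noise only. Since $T$ is nonlinear, we must also control the interaction of noise with signal. The next lemma shows that this interaction is small compared with the oracle's own error.

**Lemma 2.** *Let $\gamma<1/2$ and let $\ell$ be sufficiently large in terms of $D,\gamma,\delta$. For $f,z\in\mathbb R^n$, put $\theta=Tf$, $\zeta=Tz$ and $\mathcal R=\sum_a\min(\theta_a^2,\lambda_a^2)$. If $|\zeta_a|\le\lambda_a$ for all $a$, then*

$$\|T(f+z)-\theta-\zeta\|\le\delta\sqrt{\mathcal R}.$$

*Proof.* Let $d_t$ and $e_t$ be the details of $f$ and $z$. By (5),

$$f+z-T^{-1}(\theta+\zeta)=\sum_{t\le t_*}g_t,\qquad g_t=U_t(d_t+e_t)-U_t(d_t)-U_t(e_t).$$

Restrict to a block $I$ of length $m_t$. Grouping the terms in two ways and applying Lemma 1 gives

$$\|g_t1_I\|\le2\min\{L_t\|d_t1_I\|,\ M_t\|e_t1_I\|_*\}.$$

Fix a cell $G$ of $I$. The wavelets of its ancestor of length $2^i|G|$ contribute to $e_t$ a vector of norm at most $\sqrt{D+1}\,\lambda_t$. That vector is polynomial on the half containing $G$, so by (2) its norm on $G$ is at most $C2^{-i/2}\lambda_t$. Summing over $i\ge1$ gives $\|e_t1_I\|_*\le C\lambda_t$. Hence

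$$\|g_t1_I\|^2\le CM_t^2\min\{\|d_t1_I\|^2,\lambda_t^2\}.$$

The minimum is at most $\sum\min(\theta_a^2,\lambda_t^2)$, taken over the stage-$t$ coordinates inside $I$. Summing over $I$ and applying Cauchy–Schwarz in $t$ gives

$$\Big\|\sum_tg_t\Big\|\le C\Big(\sum_tM_t^2\Big)^{1/2}\sqrt{\mathcal R}.$$

The sum $\sum_tM_t^2$ tends to zero as $\ell\to\infty$. Now apply P1. ∎

### 5.1 Choice of Thresholds

Let $t_0$ be the least $t$ with $K_t\ge2\log n$. Then $m_{t_0-1}<(2\log n)^{1/\gamma}$, and so

$$m_{t_0}\le(\log n)^{1/\gamma+o(1)}.$$

We discard the stages up to $t_0$ and use essentially the Gaussian universal threshold elsewhere:

$$\lambda_t=\infty\quad(t\le t_0),\qquad \lambda_t=\lambda:=(1+2\delta)\sigma\sqrt{2\log n}\quad(t>t_0). \tag{6}$$

**Theorem 2.** *Let $\gamma<1/2$, let $\ell$ be as in Theorem 1 and Lemma 2, and let the noise in (1) be $(\sigma,p_0)$-regular. For every $f\in\mathbb R^n$, the thresholds (6) give*

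$$\|\hat f-f\|^2\le(1+2\delta)^6\Big[\sum_a\min\big\{(Tf)_a^2,\ 2\sigma^2\log n\big\}+\|f-\Pi_{t_0}f\|^2\Big] \tag{7}$$

*with probability $1-o(1)$ as $n\to\infty$, uniformly in $f$ and in the law of the noise.*

*Proof.* Use the notation of Lemma 2, and put $\mathcal B=\{a:|\theta_a|>\lambda_a\}$. This set is nonrandom, it lies in the stages after $t_0$, and $\lambda^2|\mathcal B|\le\mathcal R$.

By P4, outside an event of probability at most $2/n$, all $\zeta_a$ in these stages equal $(1+\delta)\sigma$-sub-Gaussian variables $\zeta'_a$. A union bound gives $P(\max_a|\zeta'_a|>\lambda)=o(1)$. Markov's inequality gives

$$P\big(\|\zeta'1_{\mathcal B}\|^2>\delta^2\lambda^2|\mathcal B|\big)\le\frac1{2\delta^2\log n}.$$

So, with probability $1-o(1)$, we have $|\zeta_a|\le\lambda_a$ for all $a$ and $\|\zeta1_{\mathcal B}\|\le\delta\sqrt{\mathcal R}$.

On this event $\eta(\theta+\zeta)_a$ lies between $0$ and $\theta_a$, as in [7]. Its error is thus at most $|\theta_a|$, and also at most $\lambda_a+|\zeta_a|$. Using the second bound on $\mathcal B$ and the first elsewhere gives

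$$\|\eta(\theta+\zeta)-\theta\|\le(1+\delta)\sqrt{\mathcal R}.$$

Since $\eta$ is $1$-Lipschitz, Lemma 2 and P1 give $\|\hat f-f\|\le(1+\delta)(1+2\delta)\sqrt{\mathcal R}$.

Finally, $T(\Pi_{t_0}f)$ vanishes in the stages up to $t_0$, by P2. By P1, these stages contribute at most $(1+2\delta)^2\|f-\Pi_{t_0}f\|^2$ to $\mathcal R$. The other stages contribute at most $(1+2\delta)^2$ times the sum in (7). ∎

The sum in (7) is at most $2\log n$ times the ideal risk $\sum_a\min\{(Tf)_a^2,\sigma^2\}$. For Gaussian noise with symmetric contamination of probability at most $p_0$, $\sigma$ is the standard deviation of the Gaussian part. The factor $2\log n$ of [8] is then retained to any desired relative accuracy, however large the outliers are.

**Corollary.** *Let $\mathcal E_I=\min_{\pi\in\mathcal P(I)}\max_I|f-\pi|$. Fix $0<q<\infty$, $s\ge1/q$ and $C_0$, and suppose that*

$$\Big(\sum_{|I|=2^{-j}n}\mathcal E_I^q\Big)^{1/q}\le C_02^{-j(s-1/q)}\qquad(0\le j\le J).$$

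*Under the assumptions of Theorem 2, with $\sigma$ fixed and with probability $1-o(1)$,*

$$n^{-1}\|\hat f-f\|^2=O\big((\log n/n)^{2s/(2s+1)}\big).$$

*Proof.* If $q>2$, Hölder's inequality gives the displayed hypothesis with $q=2$, and we use that value. In all cases $s'=s+1/2-1/q$ then exceeds $s/(2s+1)$.

By P3, $\|\theta_I(f)\|\le2|I|^{1/2}\mathcal E_I$. So level $j$ contributes

$$O\big(\min\{2^j\lambda^2,\ \lambda^{2-q}n^{q/2}2^{-js'q}\}\big)$$

to the sum in (7). These terms total $O\big(n(\lambda^2/n)^{2s/(2s+1)}\big)$, and the global coefficients add $O(\lambda^2)$. The last term of (7) is $O\big(n(m_{t_0}/n)^{2s'}\big)$, which is of smaller order. ∎

The hypothesis holds for samples of functions of bounded variation, with $s=q=1$. It is also the standard approximation property of Besov balls $B^s_{q,\infty}$ with $1/q<s<D+1$ [6]. By comparison, the estimator of [3] has smaller logarithmic factors and allows asymmetric noise of unknown scale. It assumes a smooth noise density near the median and some finite fractional moment.

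## 6. Limits of Robustness

Two simpler designs suggest themselves. One could repeat a single robust rule at every stage. Or one could follow Donoho and Yu in computing a robust statistic directly on each block, choosing one smoother than the median. We show that the first design is unstable, and that the second is unstable whenever it resists a fixed fraction of outliers.

Call $S:\mathbb R^m\to\mathbb R$ *equivariant* if $S(x+c\mathbf1)=S(x)+c$. Say that $S$ *resists $k$ outliers* if it is bounded on the vectors with at most $k$ nonzero entries. This asks for resistance only at the zero sample.

### 6.1 Recursive Rules

**Theorem 3.** *Let $\phi_s:\mathbb R^{b_s}\to\mathbb R$ be Lipschitz and equivariant, and let it resist $k_s<b_s$ outliers. Here the sequences $b_s,k_s$ are arbitrary. Let $\Phi_t$ be the statistic of $m_t=b_1\cdots b_t$ samples obtained by applying $\phi_1,\dots,\phi_t$ successively to disjoint groups. Then*

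$$\operatorname{Lip}(\sqrt{m_t}\,\Phi_t)\ge\prod_{s\le t}(1-k_s/b_s)^{-1/2}.$$

*Proof.* If $x$ has $b_s-k_s$ entries equal to $c$ and the rest zero, then $\phi_s(x)=c+O(1)$. Letting $c\to\infty$ gives $\operatorname{Lip}\phi_s\ge(b_s-k_s)^{-1/2}$.

Choose points $x^s$ at which $\phi_s$ is differentiable and $\|\nabla\phi_s\|$ is arbitrarily close to $\operatorname{Lip}\phi_s$. Build an input inductively, by adding suitable constants to $b_s$ copies of the input for $\Phi_{s-1}$. By equivariance we can arrange that every application of $\phi_s$ receives $x^s$ plus a constant. At this input the chain rule gives $\|\nabla\Phi_t\|=\prod_s\|\nabla\phi_s(x^s)\|$. ∎

A fixed rule that resists even one outlier therefore amplifies some perturbations by a power of $n$. Uniform stability requires $\sum_tk_t/b_t<\infty$, and this is the same series that controls P1.

### 6.2 Block Statistics

For each power of two $m$, let $S_m:\mathbb R^m\to\mathbb R$ be equivariant and symmetric in its arguments. For a block of length $2m$, put

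$$\Delta_I(y)=\tfrac12\sqrt{|I|}\,\big(S_m(y|_{I^+})-S_m(y|_{I^-})\big).$$

Let $\Lambda_n\in[0,\infty]$ be the Euclidean Lipschitz constant of $y\mapsto(\Delta_I(y))_I$ on $\mathbb R^n$. For the sample mean, the $\Delta_I$ are the Haar coefficients and $\Lambda_n=1$.

**Theorem 4.** *If, for some $\alpha>0$, $S_m$ resists $\alpha m$ outliers for all sufficiently large $m$, then $\Lambda_n\to\infty$.*

For the median this is visible at a single scale. For a trimmed mean each scale is stable, and the failure comes from interference between scales.

We may take $\alpha$ to be a negative power of two. Since $\Lambda_n$ is nondecreasing, suppose for a contradiction that $\Lambda_n\le\Lambda<\infty$ for all $n$. We first deduce a linear inequality in which the statistics no longer appear.

**Lemma 3.** *Give the sample points any total order, and let $h\in\mathbb R^n$. For a block $G$, put*

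$$H(G)=\sum_{x\in G}\frac{h(x)}{r_G(x)},$$

*where $r_G(x)$ counts the points of $G$ that are not above $x$. Let $\mathcal I$ be a family of sufficiently long blocks. Suppose that in each half of each of them, $h$ is supported on the highest fraction $\alpha$ of the points. Then*

$$\sum_{I\in\mathcal I}|I|\,\big(H(I^+)-H(I^-)\big)^2\le16\Lambda^2\|h\|^2. \tag{8}$$

*Proof. Step 1: weights depending only on rank.* Varying one half of a block shows that each $S_m$ is Lipschitz. Let $X_i$ be independent and uniform on $[a_i,2a_i]$, where $a_i=4^{i^2}$. For $i_1>\dots>i_m$, put

$$g(i_1,\dots,i_m)=E\,\nabla S_m(X_{i_1},\dots,X_{i_m}).$$

For each $m$ these vectors are bounded. Color index sets by the position of $g$ in a finite partition of small mesh, and apply Ramsey's theorem with successively finer partitions, as for spreading models [5]. This gives vectors $w^m\in\mathbb R^m$ for $m=1,2,4,\dots,n/2$. For every tolerance, some infinite set of indices has all its vectors $g$ within that tolerance of the corresponding $w^m$.

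Equivariance gives $\sum_rw^m_r=1$. For large $m$ and $r\le\alpha m$, integrate the $r$th partial derivative over $X_{i_r}$. The result is a difference of two values of $S_m$, divided by $a_{i_r}$. Each value is $O(1+a_{i_{r+1}})$, by the Lipschitz property and resistance to the first $r$ entries. The quotient tends to zero as the indices grow. Hence

$$w^m_r=0\qquad(r\le\alpha m).$$

Assign $n$ of the selected variables $X_i$ to the sample points, increasingly in the given order. The derivative of $(\Delta_I)_I$ in the direction $h$ almost surely has norm at most $\Lambda\|h\|$. Take expectations, use the symmetry of $S_m$, and let the tolerance tend to zero. For every order and every $h$ we obtain

$$\Big(\sum_I|I|\big(W(I^+)-W(I^-)\big)^2\Big)^{1/2}\le2\Lambda\|h\|,\qquad W(G)=\sum_{x\in G}w^{|G|}_{i_G(x)}h(x), \tag{9}$$

where $i_G(x)$ is the rank of $x$ from the top of $G$.

*Step 2: averaging out the weights.* Choose $u$ uniformly in $(0,1)$ and mark each point independently with probability $u$. Move the marked points above the unmarked ones, keeping the order within each group. Replace $h$ by $\tilde h=h1_{\rm unmarked}/(1-u)$. Then

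$$E\|\tilde h\|\le\|h\|\int_0^1(1-u)^{-1/2}du=2\|h\|.$$

An unmarked point of rank $i$ in a block of length $m$ acquires rank $i+\operatorname{Bin}(m-i,u)$. A binomial variable with uniformly distributed parameter is uniformly distributed. The factor $1/(1-u)$ cancels the probability of being unmarked. So the expected coefficient of $h(x)$ in $W(G)$ is

$$\frac{w^m_i+\dots+w^m_m}{m-i+1}.$$

For $i\le\alpha m$ this equals $1/r_G(x)$. Restricting (9) to $\mathcal I$ and applying Jensen's inequality proves (8). ∎

*Proof of Theorem 4.* We construct an order and a vector $h$ that violate (8). The idea comes from the unbounded normalized $2$-variation of random walk [15]: large increments are rare at each time scale, but there are many time scales.

*Step 1: rare events at many scales.* Fix $\xi>1$. Put $\varphi=P(N(0,1)>\xi)$ and $\nu=\lfloor1/(2\varphi)\rfloor$, so that $1/4\le\nu\varphi\le1/2$. By the central limit theorem we can choose powers of four $1=n_0<n_1<\dots<n_\nu=N$ such that, for $k\ge1$, a sum $\Sigma_k$ of $n_k$ independent fair signs satisfies

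$$P(\Sigma_k>\xi\sqrt{n_k})\ge\varphi/2,\qquad P(\Sigma_k>\xi\sqrt{n_k}-2n_{k-1})\le2\varphi. \tag{10}$$

Let $\omega_1,\dots,\omega_N$ be independent fair signs. For each $k=0,\dots,\nu$, divide $\{1,\dots,N\}$ into consecutive *periods of class $k$*, each of length $n_k$. Give each period $e$ a Bernoulli$(1/4)$ variable $B_e$ and a label $R_e$ uniform on $\{\pm1,\dots,\pm Q\}$, where $Q$ is a power of two. All these variables are independent.

For $e$ of class $k\ge1$, put

$$A_e=\Big\{\sum_{j\in e}\omega_j>\xi\sqrt{n_k}\Big\},\qquad\chi_e=B_e1_{A_e}.$$

For class $0$, put $\chi_e=1$. Call $e$ *active* if $\chi_e=1$. Define

$$h_0=\sum_{k=1}^\nu\ \sum_{e\text{ of class }k}\sqrt{n_k}\,\chi_e\operatorname{sgn}R_e.$$

The labels make these terms orthogonal, so $Eh_0^2\le N\nu\varphi/2\le N/4$.

Changing signs inside a period of class $k$ changes any sum by at most $2n_k$. Thus (10) also gives:

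$(\ast)$ Whatever values are prescribed for some or all of the signs in one period, the probability that a longer period containing it is active is at most $\nu\cdot\frac14\cdot2\varphi\le\frac14$.

*Step 2: the sample points and their order.* Realize these variables as the binary digits of a uniformly chosen sample point, most significant first. For $j=1,\dots,N$, use one digit for $\omega_j$, followed by the digits of $(B_e,R_e)$ for all periods ending at $j$. Next use $\log_2(1/\alpha)$ digits to declare a fraction $\alpha$ of the points *live*. Finish with any number of unused digits.

Put $h=h_0$ on live points and $h=0$ elsewhere. Then $\|h\|^2\le nN/4$.

List the periods by starting time, putting longer periods first when they start together. Order the live points lexicographically by the corresponding sequence of keys $\chi_eR_e$, and place them above all other points. Break remaining ties arbitrarily.

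Let $\mathcal I$ consist of the blocks obtained by fixing all digits before $\omega_j$, for $j=1,\dots,N$. The halves $I^\pm$ correspond to $\omega_j=\pm1$. With enough unused digits, Lemma 3 applies. If $I_j$ is the random block at time $j$, then (8) and Cauchy–Schwarz give

$$\sum_{j=1}^NE\,\big|H(I_j^+)-H(I_j^-)\big|\le2\Lambda N. \tag{11}$$

*Step 3: computing $H$.* Fix $j$ and a half $G$ of a block $I$ at time $j$. Let $e_k$ be the period of class $k$ containing $j$. Let $\kappa$ be the largest $k$ for which $e_k$ is active, and put $R=R_{e_\kappa}$. Define $P_k=P(\kappa\ge k\mid G)$, with $P_{\nu+1}=0$.

The keys of periods ending before $j$ are constant on $G$. The first remaining keys are those of $e_\nu,\dots,e_0$. Measure position among the live points of $G$ by $u\in[0,1]$, from the top. Then the points with $\kappa=k$ and $R>0$ occupy $[P_{k+1}/2,P_k/2]$. Those with $\kappa=k$ and $R<0$ occupy the mirror image of this interval. The pair $(\kappa,R)$ determines $u$ to within $1/Q$.

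Now let $Q$ and the number of unused digits tend to infinity, with $\xi$ and all $n_k$ fixed. Since $h_0$ is bounded, we have, uniformly in $G$,

$$H(G)=E[h_0\,\beta(u)\mid G,\text{ live}]+o(1),\qquad\beta(u)=\frac{\alpha}{1-\alpha u},$$

and $u$ may be replaced here by a function of $(\kappa,R)$.

Periods ending before $j$ contribute the same constant $c_I$ on both halves of $I$. Periods starting after $j$, and periods $e_k$ with $k<\kappa$, contribute zero, because their labels are symmetric and independent of the other factors. Periods $e_k$ with $k>\kappa$ are inactive. Only $e_\kappa$ remains. Put

$$\Gamma(P)=\int_0^{P/2}\big(\beta(1-u)-\beta(u)\big)\,du.$$

Then

$$H(G)=c_I-\sum_{k=1}^\nu\sqrt{n_k}\big(\Gamma(P_k)-\Gamma(P_{k+1})\big)+o(1)=c_I-\sum_{k=1}^\nu v_k\Gamma(P_k)+o(1),$$

where $v_1=\sqrt{n_1}$ and $v_k=\sqrt{n_k}-\sqrt{n_{k-1}}$ for $k\ge2$. In particular, $v_k\ge\sqrt{n_k}/2$.

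Since $\beta'\ge\alpha^2$, we have $\Gamma'(P)\ge\alpha^2(1-P)/2$. The event $\{\kappa\ge k\}$ is increasing in the signs, so its probabilities on the two halves satisfy $P_k^+\ge P_k^-$. Thus all time scales move $H$ in the same direction, and

$$|H(I^+)-H(I^-)|\ge\frac{\alpha^2}{16}\sum_{k=1}^\nu\sqrt{n_k}\,(P_k^+-P_k^-)\,1_{\{P_k^+\le3/4\}}-o(1). \tag{12}$$

*Step 4: the contribution of one scale.* Fix $j$ and $k\ge1$. Let $Y_j$ be the event that switching $\omega_j$ changes whether $A_{e_k}$ occurs. It depends only on the other signs in $e_k$. Let $Z$ be the event that a longer period containing $j$ is active when $\omega_j$ is set to $+1$. Put $\rho=P(Z\mid I_j)$, a function of $\omega_1,\dots,\omega_{j-1}$. Then

$$P_k^+\le\tfrac14+\rho,\qquad P_k^+-P_k^-\ge\tfrac14P(Y_j\cap Z^c\mid I_j).$$

By $(\ast)$, $P(Z\mid Y_j)\le1/4$. Given all signs in $e_k$, the mean of $\rho$ is the probability of $Z$ given the signs in $e_k$ that precede $j$. So $(\ast)$ also gives $E(\rho\mid Y_j)\le1/4$, and hence $P(\rho>1/2\mid Y_j)\le1/2$. Therefore

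$$E\big[(P_k^+-P_k^-)1_{\{P_k^+\le3/4\}}\big]\ge\tfrac14P\big(Y_j\cap Z^c\cap\{\rho\le\tfrac12\}\big)\ge\tfrac1{16}P(Y_j).$$

For a period $e$ of class $k$, the event $A_e$ is increasing, so $P(Y_j)=2E[\omega_j1_{A_e}]$ for $j\in e$. By (10),

$$\sum_{j\in e}P(Y_j)=2E\Big[1_{A_e}\sum_{j\in e}\omega_j\Big]\ge\xi\varphi\sqrt{n_k}.$$

There are $N/n_k$ periods of class $k$. Summing (12) gives

$$\sum_{j=1}^NE\,\big|H(I_j^+)-H(I_j^-)\big|\ge\frac{\alpha^2\xi\,\nu\varphi\,N}{256}-o(1)\ge\frac{\alpha^2\xi N}{1024}-o(1).$$

Comparison with (11) yields $\Lambda\ge\alpha^2\xi/2048$. Since $\xi$ was arbitrary, this is a contradiction. ∎

### 6.3 A Vanishing Fraction of Outliers

The obstruction disappears if the resisted fraction tends to zero at a logarithmic rate. For $m=2^j$, let $S_m$ be the value of the fit of Section 2 with $D=0$, $A=1$, one-point cells and $k=\lfloor\alpha_jm\rfloor$, where $\alpha_j\le1/144$. Use the mean if $k=0$. This statistic is symmetric and equivariant, and it resists $k$ outliers.

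By Lemma 1, the coefficients $\Delta_I$ with $|I|=2^{j+1}$ differ from the Haar coefficients by a map with Lipschitz constant at most $12\sqrt{\alpha_j}$. Hence

$$\Lambda_n\le1+12\Big(\sum_j\alpha_j\Big)^{1/2}.$$

Stable block statistics can therefore resist a number of outliers of order $m/(\log m)^{1+c}$ for every $c>0$, while Theorem 4 rules out order $m$. We have not located the exact boundary between these rates. Nor have we decided whether a local transform outside the two classes of this section can combine uniform stability with a positive breakdown point.
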